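# Asymptotically Optimal Stochastic Greedy Algorithms for Concave Spectral Subset Selection over *p*-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-submodular subset selection are usually stated through a submodularity ratio. For Bayesian A-optimal design, a main application of this theory, such ratios can be arbitrarily small, and we show that the standard greedy algorithm can then fail. We remove this dependence under every $p$-system constraint, using greedy algorithms that learn how to sample. For any monotone objective with computable cross-monotone shares, we obtain an approximation guarantee of $1/(p+O(\log^2 p))$ in expectation. This class contains all monotone submodular functions, and A-optimal variance reduction with an isotropic prior at every noise level. For the trace of any normalized, nondecreasing concave function of a sum of positive semidefinite matrices, we obtain $1/(p+O(p^{4/5}))$. For A-optimal design with a prior of condition number $\kappa$, we obtain $(1-o(1))/(\kappa p)$. As $p\to\infty$, all three guarantees are asymptotically optimal among algorithms making polynomially many independence queries.

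## 1 Introduction

In subset selection, one chooses a feasible subset of $n$ items to maximize an objective $f$. A broad model of feasibility is the $p$-system, which includes matchings and intersections of $p$ matroids. When $f$ is monotone and submodular, the greedy algorithm achieves a $1/(p+1)$-approximation on every $p$-system [Fisher *et al.*, 1978; Calinescu *et al.*, 2011].

Many statistical objectives are not submodular. A standard example is the variance reduction in Bayesian A-optimal design [Bian *et al.*, 2017; Chamon and Ribeiro, 2017; Harshaw *et al.*, 2019]. Qian *et al.* [2018] proved that a stochastic greedy algorithm, whose steps have expected accuracy $\mu$, achieves $\alpha^2\mu/(p+\alpha^2\mu)$ on $p$-systems, where $\alpha$ is a submodularity ratio. They also bounded $\alpha$ for A-optimal design. This bound tends to zero with the observation noise, so the guarantee disappears when the experiments are most informative.

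Later work improved the dependence on $\alpha$ [Gong *et al.*, 2021] and used weaker ratios for a single matroid [Chen *et al.*, 2018; Thiery and Ward, 2022; Fu *et al.*, 2026]. These guarantees also vanish with the ratio. Rounding a convex relaxation gives nearly optimal designs under a size constraint when the budget is large relative to the effective dimension [Dereziński *et al.*, 2020], but does not cover general $p$-systems. For minimizing the variance without a prior, even partition constraints rule out useful approximations [Bansal and Xu, 2026].

This paper asks whether the lack of submodularity in such maximization problems has to cost anything under general constraints. For A-optimal design with an isotropic prior, and for a much larger class, we show that it costs nothing to first order in $p$. Our algorithms replace marginal gains by *shares*, which divide the value of a set among its items. The main results are as follows. Algorithmic guarantees hold in expectation, up to an arbitrarily small additive error.

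- For A-optimal design with an isotropic prior, unit-norm observations and a size constraint $k$, a run of the exact greedy algorithm can obtain only an $O(\log k/k)$ fraction of the optimum (**Theorem 1**).
- For a monotone objective with computable cross-monotone shares and a $p$-system constraint, we obtain the guarantees $1/(6p+18)$ (**Theorem 2**) and $1/(p+O(\log^2p))$ (**Theorem 3**).
- For $f(S)=\operatorname{tr}h(\sum_{v\in S}A_v)$, where $A_v\succeq0$ and $h$ is nondecreasing and concave with $h(0)=0$, we obtain $1/(p+O(p^{4/5}))$ on every $p$-system (**Theorem 4**).
- For A-optimal design with a prior of condition number $\kappa$, we obtain $1/(\kappa(p+O(\log^2p)))$ on every $p$-system. Polynomially many independence queries cannot beat $1/(\kappa(p-1)+1)$ (**Theorem 5**).

The hidden constants are absolute. In particular, they do not depend on the noise, the dimension or the matrices.

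Several ingredients come from other areas. Cross-monotone shares originate in cooperative game theory [Sprumont, 1990; Moulin and Shenker, 2001], and were used to bound correlation gaps by Agrawal *et al.* [2010]. Our analysis treats items as learning agents, in the spirit of utility games [Vetta, 2002] and greedy auctions [Lucier and Borodin, 2010; Syrgkanis and Tardos, 2013]. Running greedy on a random sample appears in [Feldman *et al.*, 2017]. The new difficulty is that later items can take away the shares of earlier ones, while a $p$-system offers no exchange property with which to repair the solution.

## 2 Preliminaries

Let $V$ be a ground set of $n$ items. All objectives $f:2^V\to\mathbb R^+$ are monotone with $f(\emptyset)=0$. We identify $v$ with $\{v\}$, write $f_S(T)=f(S\cup T)-f(S)$, and write $w(S)=\sum_{v\in S}w_v$ for a vector $w$. The ratio $\alpha$ is the largest number in $[0,1]$ with $f_S(v)\ge\alpha f_T(v)$ for all $S\subseteq T$ and $v\notin T$. The ratio $\gamma\geq\alpha$ of Das and Kempe [2011] is the largest number in $[0,1]$ with $\sum_{v\in T}f_S(v)\ge\gamma f_S(T)$ for all $S,T$.

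A nonempty family $\mathcal I\subseteq2^V$ closed under taking subsets is a *$p$-system* if, for every $X\subseteq V$, the sizes of the maximal independent subsets of $X$ differ by a factor of at most $p$. We are given $p\ge1$ and a membership oracle for $\mathcal I$. We discard items that are not independent on their own. Let $S^*$ maximize $f$ over $\mathcal I$, let $OPT=f(S^*)$, and let $M=\max_vf(v)\le OPT$.

**Definition 1** (Shares). *A monotone function $g$ has (cross-monotone) shares if there are numbers $\tau_v(S)\ge0$, for $v\in S\subseteq V$, such that*

$$\sum\nolimits_{v\in S}\tau_v(S)=g(S)\qquad\text{and}\qquad \tau_v(S)\ge\tau_v(T)\ \text{ for } v\in S\subseteq T.$$

For $v\notin S$ we set $\tau_v(S)=\tau_v(S\cup v)$. Thus $\tau_v(S)$ never depends on whether $v$ belongs to $S$. The next definition covers objectives that need not have shares themselves.

**Definition 2** (Controlled Function). *A monotone function $f$ is $(C,D)$-controlled, for $C,D>0$, if there are a monotone function $g$ with shares $\tau$ and weights $w_v(T)\ge\tau_v(T)$, for $v\notin T$, such that for all disjoint $S,T\subseteq V$,*

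$$f(S)\ge\sum_{v\in S}w_v(T)-C\sum_{v\in S}\big(\tau_v(T)-\tau_v(T\cup S)\big),\tag{1}$$

$$f(S\cup T)\le\sum_{v\in S}w_v(T)+D\,g(T).\tag{2}$$

We assume that $f$, the shares and the weights can be evaluated. In our applications they are explicit matrix expressions. Eq. (1) with $S=\{v\}$ shows that all shares and weights lie in $[0,M]$. If $M=0$, then $f=0$ by Eq. (2), so we assume $M>0$.

**Remark 1.** *A function $f$ with shares is $(1,1)$-controlled, by taking $g=f$ and $w=\tau$. Every monotone submodular function has shares: order $V$, and let $\tau_v(S)$ be the marginal gain of $v$ over its predecessors in $S$. Both definitions are preserved by nonnegative linear combinations, with the same $C$ and $D$.*

We use two known facts. For $S\in\mathcal I$, let $\operatorname{cl}(S)=S\cup\{v: S\cup v\notin\mathcal I\}$. This set grows with $S$.

**Lemma 1.** [Calinescu *et al.*, 2011] *For every $S\in\mathcal I$, $|S^*\cap\operatorname{cl}(S)|\le p|S|$.*

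Indeed, $S$ is a maximal independent subset of $\operatorname{cl}(S)$, and $S^*\cap\operatorname{cl}(S)$ is independent.

**Lemma 2.** [Zinkevich, 2003] *Let $u^1,\dots,u^N\in[-B,B]^d$ be arbitrary. Set $x^1=0$ and $x^{t+1}=\operatorname{clip}(x^t+u^t/(B\sqrt N))$, where $\operatorname{clip}$ truncates each coordinate to $[0,1]$. Then for every $y\in[0,1]^d$,*

$$\frac1N\sum_{t=1}^N\langle y-x^t,u^t\rangle\le\frac{dB}{\sqrt N}.$$

Throughout, $\psi(t)=t/(1+t)$, and $A_S=\sum_{v\in S}A_v$ for matrices $A_v$.

## 3 Limits of Marginal Gains

We first show that the greedy algorithm itself, and not only its analysis, can fail on A-optimal design. With prior covariance $I$, unit observation vectors and noise variance $1/\Lambda$, the variance reduction is

$$f(S)=\operatorname{tr}\psi\Big(\sum\nolimits_{v\in S}y_vy_v^T\Big),\qquad\|y_v\|^2=\Lambda.$$

Let $H=(I+\sum_{v\in S}y_vy_v^T)^{-1}$. By the Sherman–Morrison formula, the marginal gain $G$ of a vector $y$ satisfies

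$$G=\frac{y^TH^2y}{1+y^THy},\qquad\frac G{1-G}=\frac{y^TH^2y}{1+y^T(H-H^2)y}.\tag{3}$$

**Theorem 1.** *For every $k\ge2$, there is such an instance, with $\Lambda$ polynomial in $k$, on which the exact greedy algorithm for the constraint $|S|\le k$ returns $f(S)=O(\log k/k)\cdot OPT$ under some tie-breaking.*

*Proof.* Let $m=\lceil\log_{4/3}(16k)\rceil$, $\Lambda=16^m$, $\lambda_j=\Lambda/4^j$, $a_j=(4/3)^{j-1}$ and $\nu_j=a_j\lambda_j$. Note that $\nu_{j+1}=\nu_j/3$. Take orthonormal vectors $z_0,z_j,u_j,e_i,e_i'$ for $1\le j\le m$ and $1\le i\le k$. The items are

$$s_j^\pm=\sqrt{\Lambda-\lambda_j}\,z_j\pm\sqrt{\lambda_j}\,u_j,\qquad d_i=\sqrt{\Lambda-1/k}\,z_0+\sqrt{1/k}\,e_i',$$

$$o_i=\Big(\Lambda-1-\sum_{j=1}^m\nu_j\Big)^{1/2}z_0+\sum_{j=1}^m\sqrt{\nu_j}\,u_j+e_i.$$

The Gram matrix of the $o_i$ dominates $I$, so $OPT\ge k/2$. We exhibit a run of value at most $2m+2$. Since $f(S)\le|S|$, we may assume $k>2m+1$.

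No gain exceeds $\psi(\Lambda)$, and an item orthogonal to all chosen items attains this gain. The algorithm can therefore start with $d_1,s_1^+,\dots,s_m^+$. From then on, $\Lambda z_0^THz_0\le2$. As long as no $o_i$ is chosen, $H$ is block diagonal with respect to the span of $z_0$ and the $e_i'$, the planes spanned by $z_j,u_j$, and the lines spanned by the $e_i$. By Eq. (3), each remaining $d_i$ has gain in $[1/(4k),3/4]$.

Suppose that, among the items $s_l^-$, exactly those with $l<j$ have been chosen. Then $Hu_l=u_l/(1+2\lambda_l)$ for $l<j$. Since $\lambda_l\ge4^m$, for $y=o_i$ we get

$$1+y^T(H-H^2)y\ge1+\sum_{l<j}\frac{a_l}3=a_j,\qquad y^TH^2y\le3+\sum_{l<j}\frac{a_l}{4\lambda_l}+\sum_{l=j}^m\nu_l\le4+\sum_{l=j}^m\nu_l.$$

If $j\le m$, the last expression is at most $2\nu_j$, so the gain of $o_i$ is at most $\psi(2\lambda_j)$. The gain of $s_j^-$ is

$$\psi(2\Lambda-2\lambda_j)+\psi(2\lambda_j)-\psi(\Lambda)\ge\psi(2\lambda_j)>3/4.$$

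By concavity, the left side increases with $\lambda_j\le\Lambda/2$. Hence $s_j^-$ is a best next item.

If $j=m+1$, the gain of $o_i$ is at most $4/a_{m+1}\le1/(4k)$, so all further choices can be items $d_i$. Their Gram matrix is $I/k$ plus a rank-one matrix, so together they have value at most $2$. The items $s_j^\pm$ contribute at most $2m$. □

**Remark 2.** *An exact greedy run is a valid run of the stochastic standard and general greedy algorithms of Qian* et al. *[2018], so Theorem 1 applies to both. Since greedy achieves $1-e^{-\gamma}$ [Das and Kempe, 2011], these instances have $\alpha\le\gamma=O(\log k/k)$. A different failure of greedy, for fixed $\gamma<1$ under a matroid constraint, was shown by Ward and Feldman [2026].*

## 4 General Constraints

In this section, we consider a controlled objective and a $p$-system constraint. Algorithm 1 maintains a sampling rate $x_v$ for each item. Each round draws a *context* $T$, which only determines the weights, and a sparser *pool* $R$, on which greedy is run. Because both samples follow the same rates, the pool takes away little of the shares computed from the context. An item's rate increases if it tends to be feasible when greedy reaches it.

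---
**Algorithm 1** CONTEXT-GREEDY Algorithm

**Input**: a controlled function $f$, a $p$-system $(V,\mathcal I)$, and $q,b,\epsilon\in(0,1)$
**Output**: an independent set, a number $\phi_0$ and a vector $\phi\in\mathbb R^V$
**Process**:

1. Let $x=0$ and $N=\lceil n^2/\epsilon^2\rceil$. Repeat lines 2–5 for $N$ rounds.
2. Put each $v$ in $T$ with probability $x_v$ and in $R$ with probability $qx_v$, all independently.
3. Let $w_v=w_v(T)$ for $v\notin T$, let $w_v=a_v=0$ for $v\in T$, and let $S=\emptyset$.
4. Scan $V\setminus T$ by nonincreasing $w_v$, breaking ties in a fixed order. Set $a_v=1$ if $S\cup v\in\mathcal I$, and $a_v=0$ otherwise. If $a_v=1$ and $v\in R$, add $v$ to $S$.
5. Let $u_v=a_vw_v-b\,\tau_v(T)$ for all $v$, and set $x\leftarrow\operatorname{clip}(x+u/(M\sqrt N))$.
6. **return** the best $S$ found, the average $\phi_0$ of $g(T)$, and the average $\phi$ of $w$.
---

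By Eq. (2) and monotonicity, every run also produces an affine upper bound on the objective:

$$f(X)\le D\phi_0+\phi(X)\qquad\text{for all }X\subseteq V.\tag{4}$$

The guarantee in Theorem 2 relies on Lemma 3, which describes one round.

**Lemma 3.** *Fix $x$ at the start of a round, and let $F=\mathbb E[g(T)]$, $W=\mathbb E[w(S)]$ and $Z=\mathbb E[w(S^*)]$. Then*

$$\mathbb E[f(S)]\ge W-\frac{Cq^2}{1+q}F,\tag{5}$$

$$\mathbb E[\langle x,u\rangle]=W/q-bF,\tag{6}$$

$$\mathbb E[u(S^*)]\ge(1-b)Z-pW-bF.\tag{7}$$

*Proof.* The share $\tau_v(T)$ is independent of the event $v\in T$, so $F=\sum_vx_v\mathbb E[\tau_v(T)]$. The product $a_vw_v$ is independent of the event $v\in R$, so $W=q\sum_vx_v\mathbb E[a_vw_v]$. These two identities give Eq. (6).

Each $v$ lies in $T\cup R$ with probability at most $(1+q)x_v$, independently of $\tau_v(T\cup R)$. By the monotonicity of $g$,

$$(1+q)\sum_vx_v\mathbb E[\tau_v(T\cup R)]\ge\mathbb E[g(T\cup R)]\ge F.$$

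Since $S\subseteq R$, cross-monotonicity now gives

$$\mathbb E\sum_{v\in S}\big(\tau_v(T)-\tau_v(T\cup S)\big)\le\mathbb E\sum_{v\in R}\big(\tau_v(T)-\tau_v(T\cup R)\big)\le qF-\frac{qF}{1+q}=\frac{q^2F}{1+q}.$$

Eq. (5) follows from Eq. (1).

For $\theta>0$, let $S_\theta=\{v\in S:w_v\ge\theta\}$. An item with $w_v\ge\theta$ and $a_v=0$ lies in $\operatorname{cl}(S_\theta)$. Applying Lemma 1 and integrating over $\theta$, we get $\sum_{v\in S^*}(1-a_v)w_v\le p\,w(S)$. Treating the items outside and inside $T$ separately, we also have $\sum_{v\in S^*}\tau_v(T)\le w(S^*)+g(T)$. These two inequalities give Eq. (7). □

**Theorem 2.** *Let $f$ be $(C,D)$-controlled, suppose that $Cq<(1+q)b$, and let $K=\big(1-\frac{Cq}{(1+q)b}\big)^{-1}$. On any $p$-system, the expected value $ALG$ of the set returned by* CONTEXT-GREEDY *satisfies*

$$\mathbb E[\phi_0]\le\frac K{qb}(ALG+\epsilon M),\qquad\mathbb E[\phi(S^*)]\le\frac{K(p+1/q)}{1-b}(ALG+\epsilon M).\tag{8}$$

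*Consequently,*

$$ALG\ge\Big(\frac1\rho-\epsilon\Big)\cdot OPT,\qquad\text{where }\ \rho=K\Big(\frac{p+1/q}{1-b}+\frac D{qb}\Big).$$

*If $f$ has shares, then $q=1/2$ and $b=2/3$ give $K=2$ and $\rho=6p+18$.*

*Proof.* Now let $F,W,Z$ denote unconditional expectations averaged over the rounds. Thus $F=\mathbb E[\phi_0]$ and $Z=\mathbb E[\phi(S^*)]$, and Eqs. (5)–(7) hold for the averages. Since $|u_v|\le M$, the error in Lemma 2 is at most $\epsilon M$.

Let $W'=W+q\epsilon M$. We apply Lemma 2 with $y=0$ and with $y$ equal to the indicator vector of $S^*$. By Eqs. (6) and (7), this gives

$$bF\le W'/q,\qquad(1-b)Z\le(p+1/q)W'.$$

Substituting the first inequality into Eq. (5), we get $ALG\ge W'/K-q\epsilon M$. Hence $W'\le K(ALG+\epsilon M)$, which proves Eq. (8). Finally, Eq. (4) gives $OPT\le DF+Z\le\rho(ALG+\epsilon M)$, and $M\le OPT$. □

## 5 Functions with Shares

When $f$ itself has shares, the bound in Eq. (4) lets us come much closer to the submodular ratio $1/(p+1)$. The reason is that a set of small value can take only a small total share away from $S^*$. Let $w_v^*=\tau_v(S^*)$ for $v\in S^*$, so that $w^*(S^*)=OPT$.

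**Lemma 4.** *For $R\subseteq V$ and $v\in S^*$, let $d_v(R)=\max\{0,w_v^*-\tau_v(R)\}$. Then $\sum_{v\in S^*}d_v(R)\le f(R)$.*

*Proof.* By cross-monotonicity, $d_v(R)\le\tau_v(S^*)-\tau_v(S^*\cup R)$. Summing over $S^*$ gives

$$\sum_{v\in S^*}d_v(R)\le f(S^*)-f(S^*\cup R)+\sum_{v\in R\setminus S^*}\tau_v(S^*\cup R)\le\sum_{v\in R}\tau_v(R)=f(R),$$

where the second inequality uses the monotonicity of $f$. □

Algorithm 2 therefore charges each sampled item a fee proportional to $\phi_v$, which pays for the shares it may take away. It also learns each item's position in the greedy order. A *slot* is a pair $(v,\theta)$, meaning that $v$ is offered with priority $\theta$.

---
**Algorithm 2** PRIORITY-GREEDY Algorithm

**Input**: a function $f$ with shares, a $p$-system $(V,\mathcal I)$, and $\epsilon\in(0,1)$
**Output**: an independent set
**Process**:

1. Run Algorithm 1 with $q=1/2$ and $b=2/3$ to obtain a set, $\phi_0$ and $\phi$.
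2. Let $c=\ln(p+1)/p$, $m=\lceil4n/\epsilon\rceil$, $\Delta=M/m$ and $N=\lceil(4nm/\epsilon)^2\rceil$.
3. Let $x_{v,\theta}=0$ for all $v\in V$ and $\theta\in\{\Delta,2\Delta,\dots,m\Delta\}$. Repeat lines 4–6 for $N$ rounds.
4. Activate each slot independently with probability $x_{v,\theta}$. Let $R$ be the set of items with an active slot, and let $S=\emptyset$.
5. Scan all slots by nonincreasing $\theta$, breaking ties in a fixed order. Set $a_{v,\theta}=1$ if $v\notin\operatorname{cl}(S)$, and $a_{v,\theta}=0$ otherwise. If $a_{v,\theta}=1$ and the slot is active, accept it and add $v$ to $S$.
6. Let $u_{v,\theta}=a_{v,\theta}(\tau_v(R)-\theta)-c\,\phi_v$ for all slots, and set $x\leftarrow\operatorname{clip}(x+u/(2M\sqrt N))$.
7. **return** the best set found in line 1 or in any round.
---

We compare the learned rates with the fixed rates

$$y_{v,\theta}=\begin{cases}\dfrac{\Delta}{p\,(w_v^*-\theta)}&\text{if }v\in S^*\text{ and }\theta+\Delta\le\dfrac{p\,w_v^*}{p+1},\\[2mm]0&\text{otherwise,}\end{cases}$$

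which lie in $[0,1]$. The density $1/(w-\theta)$ is borrowed from the analysis of first-price auctions [Syrgkanis and Tardos, 2013].

**Lemma 5.** *Fix $\phi_0$, $\phi$ and $x$ at the start of a round of Algorithm 2. Then*

$$\mathbb E[f(S)]\ge\frac{OPT}{p+1}-c\,\phi_0-c^2\phi(S^*)-2n\Delta+\mathbb E[\langle x-y,u\rangle].$$

*Proof.* Let $\Theta$ be the sum of the priorities of the accepted slots. Since $S\subseteq R$, we have $f(S)\ge\sum_{v\in S}\tau_v(R)$. The activation of $(v,\theta)$ is independent of the pair $(a_{v,\theta},\tau_v(R))$, because the first entry depends only on earlier slots and the second only on slots of other items. Moreover, $\mathbb E[\phi(R)]\le\sum_{v,\theta}x_{v,\theta}\phi_v$. Thus,

$$\mathbb E[f(S)]\ge\mathbb E[\Theta]+\sum_{v,\theta}x_{v,\theta}\,\mathbb E[a_{v,\theta}(\tau_v(R)-\theta)]\ge\mathbb E[\Theta+\langle x,u\rangle+c\,\phi(R)].\tag{9}$$

We next bound $\langle y,u\rangle$ for every outcome. For $v\in S^*$,

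$$u_{v,\theta}\ge a_{v,\theta}(w_v^*-\theta)-d_v(R)-c\,\phi_v,\qquad\sum_\theta y_{v,\theta}\le\frac1p\int_0^{p/(p+1)}\frac{dt}{1-t}=c.$$

Let $Y$ be the set of slots with $y_{v,\theta}>0$. By these inequalities, Lemma 4 and Eq. (4),

$$\langle y,u\rangle\ge\frac\Delta p\sum_{(v,\theta)\in Y}a_{v,\theta}-c\big(\phi_0+\phi(R)\big)-c^2\phi(S^*).$$

The definition of $y$ gives $\Delta|Y|\ge\frac p{p+1}OPT-2n\Delta$. Let $S_\theta$ be the set of items accepted with priority at least $\theta$. If $a_{v,\theta}=0$, then $v\in\operatorname{cl}(S_\theta)$. By Lemma 1,

$$\Delta\sum_{(v,\theta)\in Y}(1-a_{v,\theta})\le p\Delta\sum_\theta|S_\theta|=p\,\Theta.$$

Therefore,

$$\langle y,u\rangle\ge\frac{OPT}{p+1}-2n\Delta-\Theta-c\,\phi(R)-c\,\phi_0-c^2\phi(S^*).\tag{10}$$

We take the expectation of Eq. (10) and add it to Eq. (9). The terms $\Theta$ and $c\,\phi(R)$ cancel, which proves the lemma. □

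**Theorem 3.** *For a monotone objective with shares and a $p$-system constraint,* PRIORITY-GREEDY *makes a number of queries polynomial in $n$ and $1/\epsilon$, and finds $S\in\mathcal I$ with*

$$\mathbb E[f(S)]\ge\Big(\frac1{\rho_p}-\epsilon\Big)\cdot OPT,\qquad\text{where }\ \rho_p=p+(3\ell+1)^2\ \text{ and }\ \ell=\Big(1+\frac1p\Big)\ln(p+1).$$

*Proof.* Let $ALG$ be the expected value of the output. Since $c\le1$ and $\phi_v\le M$, we have $|u_{v,\theta}|\le2M$. The error in Lemma 2 is thus at most $2Mnm/\sqrt N\le\epsilon M/2$. Also, $2n\Delta\le\epsilon M/2$. Averaging Lemma 5 over the rounds and taking expectations gives

$$\frac{OPT}{p+1}\le ALG+\epsilon M+c\,\mathbb E[\phi_0]+c^2\,\mathbb E[\phi(S^*)].$$

The output is at least as good as the set from line 1. Hence Eq. (8) gives $\mathbb E[\phi_0]\le6(ALG+\epsilon M)$ and $\mathbb E[\phi(S^*)]\le6(p+2)(ALG+\epsilon M)$. Using $(p+1)c=\ell$, we get

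$$OPT\le\Big(p+1+6\ell+\frac{6(p+2)}{p+1}\ell^2\Big)(ALG+\epsilon M)\le\rho_p\,(ALG+\epsilon M).\qquad\square$$

**Remark 3.** *The factor $\rho_p$ exceeds the submodular greedy factor $p+1$ by $O(\log^2p)$, whatever the values of $\alpha$ and $\gamma$. For small $p$, the factor $6p+18$ is better, and Algorithm 2 attains it as well. When $\alpha$ is close to $1$, the earlier greedy bounds remain stronger.*

## 6 Applications of Approximation Guarantees

We now apply these results to spectral objectives. The matrices $A_v\succeq0$ may have arbitrary rank and norm. For matrices of rank one, the shares below are the ridge leverage scores [Alaoui and Mahoney, 2015].

**Lemma 6.** *The function $g(S)=\operatorname{tr}\psi(A_S)$ is monotone and has the shares $\tau_v(S)=\operatorname{tr}\big(A_v(I+A_S)^{-1}\big)$ for $v\in S$.*

*Proof.* The shares are nonnegative and sum to $\operatorname{tr}(I-(I+A_S)^{-1})=g(S)$. Both monotonicity properties hold because matrix inversion reverses the positive definite order. □

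This function also controls a smoothed version of $\min\{t,1\}$. For $0<\eta\le1/2$, let $h_\eta(t)=\mathbb E[\min\{t,U\}]$, where $U$ is uniform on $[1-\eta,1+\eta]$. Then

$$(1-\eta)\min\{t,1\}\le h_\eta(t)\le\min\{t,1\}.\tag{11}$$

We use the inequality of Rotfel'd [1969]: if $\chi$ is concave and nondecreasing on $[0,\infty)$ with $\chi(0)=0$, then $\operatorname{tr}\chi(A+B)\le\operatorname{tr}\chi(A)+\operatorname{tr}\chi(B)$ for all $A,B\succeq0$.

**Lemma 7.** *The function $S\mapsto\operatorname{tr}h_\eta(A_S)$ is $(7/\eta,9)$-controlled.*

*Proof.* Let $C=7/\eta$. We need three scalar facts.

(a) $h_\eta\ge\psi$. Indeed, $h_\eta(t)\ge\min\{t,1/2\}$ on $[0,1]$, $h_\eta(t)\ge7/8$ on $[1,2]$, and $h_\eta(t)=1$ for $t\ge2$.

(b) $9\psi-h_\eta$ is nondecreasing. Indeed, $h_\eta'\le1\le9\psi'$ on $[0,2]$, and $h_\eta'=0$ afterwards.

(c) $C\psi-h_\eta$ is concave and nondecreasing. Indeed, $-h_\eta''$ equals $1/(2\eta)$ on a subinterval of $[0,2]$ and vanishes elsewhere, while $-\psi''\ge2/27$ on $[0,2]$. Monotonicity follows from (b).

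Take $g$ and $\tau$ from Lemma 6. Given $T$, define

$$P=I+A_T,\qquad B_v=P^{-1/2}A_vP^{-1/2},\qquad w_v(T)=\operatorname{tr}h_\eta(B_v).$$

For $v\notin T$, we have $\tau_v(T)=\operatorname{tr}\psi(B_v)\le w_v(T)$ by (a). For $S$ disjoint from $T$, we have

$$\sum\nolimits_{v\in S}\tau_v(T\cup S)=\operatorname{tr}\big(A_S(P+A_S)^{-1}\big)=\operatorname{tr}\psi(B_S).$$

By (c), Rotfel'd's inequality applies to $C\psi-h_\eta$, and gives

$$\operatorname{tr}h_\eta(B_S)\ge\sum_{v\in S}\operatorname{tr}h_\eta(B_v)-C\Big(\sum_{v\in S}\operatorname{tr}\psi(B_v)-\operatorname{tr}\psi(B_S)\Big).$$

Since $P\succeq I$, each ordered eigenvalue of $A_S$ is at least the corresponding eigenvalue of $B_S$. This proves Eq. (1).

Likewise, $I+A_{S\cup T}=P^{1/2}(I+B_S)P^{1/2}$, so the ordered eigenvalues of $A_{S\cup T}$ dominate those of $B_S$. By (b),

$$\operatorname{tr}h_\eta(A_{S\cup T})-\operatorname{tr}h_\eta(B_S)\le9\big(\operatorname{tr}\psi(A_{S\cup T})-\operatorname{tr}\psi(B_S)\big)=9\operatorname{tr}\big(A_T(P+A_S)^{-1}\big)\le9g(T).$$

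Rotfel'd's inequality for $h_\eta$ gives $\operatorname{tr}h_\eta(B_S)\le\sum_{v\in S}w_v(T)$, and Eq. (2) follows. □

**Theorem 4.** *Let $h$ be a nondecreasing concave function on $[0,\infty)$ with $h(0)=0$, given by an evaluation oracle, and let $A_v\succeq0$ be rational matrices. For $f(S)=\operatorname{tr}h(A_S)$ and a $p$-system constraint, one can find $S\in\mathcal I$ with*

$$\mathbb E[f(S)]\ge\Big(\frac1{p+O(p^{4/5})}-\epsilon\Big)\cdot OPT,$$

*using a number of queries and matrix operations polynomial in the input size and $1/\epsilon$. The hidden constant is absolute.*

*Proof.* All nonzero eigenvalues of the matrices $A_S$ lie in $[2^{-L},2^L]$, for a computable $L$ polynomial in the input size. Interpolate $h$ linearly at $0$ and at a geometric sequence of ratio $1+\epsilon$ covering this interval. Since $h((1+\epsilon)t)\le(1+\epsilon)h(t)$, this decreases $f$ by a factor of at most $1+\epsilon$. We may thus assume that $h(t)=\sum_jc_j\min\{t/s_j,1\}$, with polynomially many terms and $c_j,s_j>0$.

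Let $\eta=p^{-1/5}/2$ and $\tilde f(S)=\sum_jc_j\operatorname{tr}h_\eta(A_S/s_j)$. By Eq. (11), $(1-\eta)f\le\tilde f\le f$. By Lemma 7 and Remark 1, $\tilde f$ is $(7/\eta,9)$-controlled.

Run Algorithm 1 on $\tilde f$ with $b=\eta$ and $q=\eta^3/7$. Then $K\le1/(1-\eta)$. By Theorem 2, the approximation factor for $f$ is at most

$$\frac1{(1-\eta)^2}\Big(\frac{p+7/\eta^3}{1-\eta}+\frac{63}{\eta^4}\Big)\le\frac{p+70/\eta^4}{(1-\eta)^3}=p+O(p^{4/5}).$$

Rescaling $\epsilon$ completes the proof. □

Finally, we return to Bayesian A-optimal design. The parameter has a Gaussian prior with covariance $\Sigma\succ0$, and experiment $v$ has information matrix $A_v\succeq0$. For one linear observation $\boldsymbol x_v$ with noise variance $\delta^2$, this matrix is $\delta^{-2}\boldsymbol x_v\boldsymbol x_v^T$. The objective is the variance reduction

$$f(S)=\operatorname{tr}\Sigma-\operatorname{tr}\big((\Sigma^{-1}+A_S)^{-1}\big).\tag{12}$$

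The setting of Qian *et al.* [2018] is the case where $\Sigma$ has condition number $1$. The lower bound below hides one large independent set, following the idea of Badanidiyuru and Vondrák [2014].

**Theorem 5.** *Consider Eq. (12) under a $p$-system constraint, where $\Sigma$ has condition number at most $\kappa$.*

*(i) One can find $S\in\mathcal I$ with $\mathbb E[f(S)]\ge\big(\frac1{\kappa\rho_p}-\epsilon\big)\cdot OPT$, using a number of queries and matrix operations polynomial in $n$ and $1/\epsilon$.*

*(ii) For fixed $p,\kappa\ge1$ and $\epsilon>0$, no randomized algorithm making a number of independence queries polynomial in $n$ guarantees $\frac1{\kappa(p-1)+1}+\epsilon$ in expectation. This holds even for single unit-norm observations with a common noise variance.*

*Proof.* Let $B_v=\Sigma^{1/2}A_v\Sigma^{1/2}$, so that $f(S)=\operatorname{tr}(\Sigma\,\psi(B_S))$.

(i) For $g(S)=\operatorname{tr}\psi(B_S)$, we have $\lambda_{\min}(\Sigma)\,g\le f\le\lambda_{\max}(\Sigma)\,g$. By Lemma 6, $g$ has the shares $\operatorname{tr}(A_v(\Sigma^{-1}+A_S)^{-1})$. It suffices to apply Theorem 3 to $g$.

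(ii) Let $r$ be large, $k=\lfloor pr\rfloor$ and $n=2k$. Choose $z_1,\dots,z_n\in\mathbb R^r$ such that any $r$ of them are linearly independent. Let $\Sigma=\kappa I_n\oplus I_r$, and let $\boldsymbol x_v$ be the unit vector in the direction $(te_v,z_v)$, where $t>0$.

As $\delta\to0$, $f(S)$ increases to $\operatorname{tr}(\Sigma P_S)$, where $P_S$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}\boldsymbol x_v:v\in S\}$. This projection has rank $|S|$, so $\operatorname{tr}(\Sigma P_S)\ge\kappa|S|-(\kappa-1)r$. If $|S|\le r$, then as $t\to0$ the span converges to a subspace of the last $r$ coordinates, and $\operatorname{tr}(\Sigma P_S)\to|S|$. We can therefore fix $t$, and then $\delta$, such that

$$f(S)\le r+1\ \text{ for }|S|\le r,\qquad f(S)\ge\kappa k-(\kappa-1)r-1\ \text{ for }|S|=k.$$

Draw a uniformly random $k$-subset $O$ of $V$, and let $\mathcal I=\{S:|S|\le r\}\cup2^O$. This is a $p$-system, because every maximal independent subset of a set with more than $r$ items has size between $r$ and $k$.

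Run the algorithm against the oracle for $\{S:|S|\le r\}$, counting its output as one more query. Its queries are then independent of $O$, and a fixed set of more than $r$ items lies in $O$ with probability at most $2^{-r}$. With probability $1-o(1)$, the run is thus the same under $\mathcal I$, and a feasible output has at most $r$ items. For some $O$, the expected approximation ratio is at most

$$\frac{r+1}{\kappa k-(\kappa-1)r-1}+o(1),$$

which tends to $1/(\kappa(p-1)+1)$ as $r\to\infty$. □

**Remark 4.** *The two bounds in Theorem 5 differ by a factor of $1+O(\log^2p/p)$ as $p\to\infty$, uniformly in $\kappa$. For $\kappa=1$, the hard instances satisfy the assumptions of both Theorem 3 and Theorem 4. Hence the leading term $p$ in those theorems cannot be reduced with polynomially many independence queries.*

## 7 Conclusion

We have given approximation guarantees on all $p$-systems for monotone objectives with shares and for concave spectral objectives, with no dependence on a submodularity ratio. To first order in $p$, they match the greedy guarantee for submodular functions, and they are optimal in the independence oracle model. For Bayesian A-optimal design, the best worst-case factor is asymptotically $\kappa p$, and it is attained at every noise level. We have not optimized the running times or the constants for small $p$. Whether the factor $p+O(\log^2p)$ can be lowered to $p+1$ remains open.
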